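\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conj}[theorem]{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\St}{\mathrm{Stab}}
\newcommand{\fo}{f_{\rm opt}}

\begin{document}
\title{The Borell Inequality for $S^2$-Valued Functions Holds at All Negative Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the vector-valued Borell inequality conjectured by Hwang, Neeman, Parekh, Thompson and Wright for functions from $\R^n$ to the two-dimensional sphere, for every $n\geq3$ and every correlation $-1<\rho<0$. We also prove its mean zero version for $0<\rho\leq3/4$. In both ranges we determine all cases of equality. The inequality was previously known in all dimensions for $|\rho|\leq.5843$. The proof uses the Borsuk--Ulam theorem to convert mean zero inequalities at moderate correlation into a recursion from correlation $\rho^2$ to correlation $\rho$ for odd functions.
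\end{abstract}
\maketitle

\section{Introduction}

Borell's inequality \cite{borell} implies that, at negative correlation, no $\{-1,1\}$-valued function on Gaussian space has smaller noise stability than the sign of a coordinate. This fact underlies the sharp Unique Games hardness of MAX-CUT \cite{kkmo}. In the product state version of Quantum MAX-CUT, each vertex receives a point of $S^2$ instead of a sign. This led Hwang, Neeman, Parekh, Thompson and Wright \cite{hwang} to conjecture a Borell inequality for sphere-valued functions. We settle their negative correlation conjecture for the sphere $S^2$.

\subsection{Some Notation}
Let $B^k$ be the closed unit ball of $\R^k$ and $S^{k-1}$ its boundary. Throughout, $X\in\R^n$ and $Z\in\R^3$ are standard Gaussian vectors. For functions on Euclidean space, $\E$ denotes integration against the standard Gaussian measure, and $(f,g):=\E\langle f,g\rangle$. The \textbf{Ornstein--Uhlenbeck operator} and the \textbf{noise stability} with correlation $\rho\in(-1,1)$ are
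$$T_\rho f(x):=\E f(\rho x+\sqrt{1-\rho^2}\,X),\qquad \St_\rho(f):=(f,T_\rho f).$$
For a subspace $E\subseteq\R^n$, we write $x_E$ for the projection of $x$ onto $E$, and $\Delta_E$ for the Laplacian in the directions of $E$. Finally, $t_+:=\max(t,0)$.

\subsection{Vector-Valued Borell Inequality}
Let $\fo(x):=x/\|x\|$ on $\R^k\setminus\{0\}$.

\begin{conj}[\cite{hwang}]\label{conj}
Let $n\geq k$ and let $f\colon\R^n\to S^{k-1}$ be measurable.
\begin{itemize}
\item If $-1<\rho<0$, then $\St_\rho(f)\geq\St_\rho(\fo)$.
\item If $0<\rho<1$ and $\E f=0$, then $\St_\rho(f)\leq\St_\rho(\fo)$.
\end{itemize}
Equality requires $f(x)=\fo(Mx)$ a.e., for a $k\times n$ matrix $M$ with $MM^T=I$.
\end{conj}

The negative correlation inequality was proved for $n=k$ in \cite{hwang}. For $k=3$ and arbitrary $n$, Heilman \cite{h25} proved the conjecture for $0<|\rho|<.104$. He later reached $|\rho|\leq.5843$ for $k=3$ and $|\rho|\leq3/5$ for $k>3$ \cite{h26}. That range already gives the sharp Unique Games hardness factor $.956\ldots$ for the product state of Quantum MAX-CUT, so our concern here is the inequality itself.

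\subsection{Our Result}
From now on $k=3$ and $F(\rho):=\St_\rho(\fo)$. Call $f$ \textbf{standard} if $f(x)=\fo(Mx)$ a.e.\ for a $3\times n$ matrix $M$ with $MM^T=I$.

\begin{theorem}[\textbf{Main}]\label{main}
Let $n\geq3$ and let $f\colon\R^n\to B^3$ be measurable.
\begin{itemize}
\item[(a)] If $-1<\rho<0$, then $\St_\rho(f)\geq F(\rho)$.
\item[(b)] If $0<\rho\leq3/4$ and $\E f=0$, then $\St_\rho(f)\leq F(\rho)$.
\end{itemize}
In either case, equality holds if and only if $f$ is standard.
\end{theorem}

We do not treat $3/4<\rho<1$, or targets with $k\neq3$.

\subsection{Outline of the Proof}
Part (b) follows the scheme of earlier work. It combines the dimension reduction of \cite{ht,hwang}, the spherical harmonic decomposition of \cite{hwang,h25}, and the Laguerre basis for radial functions used in \cite{h26}. Our contribution to it is an explicit test vector that reaches $\rho=3/4$.

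Part (a) amounts to an upper bound on $\St_\rho(f)$ for odd $f$ and $\rho>0$. At each zero of $T_bf$, a translated and rescaled copy of $f$ has mean zero, so inequalities such as (b) apply to that copy. Lemma \ref{transfer} turns this local information into inequalities for the distribution of $\|T_\rho f\|$. It is a functional relative of Gromov's waist inequality \cite{gromov}, whose version for odd maps appears in \cite{ak}. We then add these inequalities over the correlations $\rho,\rho^2,\rho^3,\ldots$. The coefficients are chosen so that all terms requiring a local correlation above $3/4$ cancel. The cancellation is exact because the factor $(1-\alpha)_+$ in \eqref{eta} is piecewise linear, a feature of dimension three.

\section{Preliminaries}

For a positive measure or density $\mu$ on $[0,\infty)$, write $\widehat\mu(y):=\int e^{-\alpha y^2/2}\,\d\mu(\alpha)$. We call such a function a \textbf{Gaussian mixture}. Sums and products of Gaussian mixtures are Gaussian mixtures. One example is $1/y$, with density $(2\pi\alpha)^{-1/2}$.

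On $\R^3$, let $r:=\|x\|$. For $0<\rho<1$, let $\beta(\rho):=\rho/\sqrt{1-\rho^2}$. By \cite[Lemma 3.2]{h26} and Euler's integral, $T_\rho\fo=\eta(\beta(\rho)r)\fo$, where
\begin{equation}\label{eta}
\eta(y):=\frac{4y}{3\sqrt{2\pi}}\,{}_1F_1\Big(\frac12;\frac52;-\frac{y^2}2\Big)=y\widehat K(y),\qquad K(\alpha):=\frac{(1-\alpha)_+}{\sqrt{2\pi\alpha}}.
\end{equation}
Integration by parts gives $\eta'(y)=\sqrt{2/\pi}\int_0^1\sqrt\alpha\, e^{-\alpha y^2/2}\d\alpha$, and $\eta$ is an increasing bijection $[0,\infty)\to[0,1)$. Writing $\eta'(y)/y$ as a Gaussian mixture and integrating in $y$, we get
\begin{equation}\label{q}
1-\eta=\widehat q,\qquad q(\alpha):=\frac1{\pi\alpha}\int_0^{\min(\alpha,1)}\sqrt{\frac v{\alpha-v}}\,\d v.
\end{equation}
Here $q(\alpha)=1/2$ for $\alpha\leq1$, and $q(\alpha)\geq\frac2{3\pi}\alpha^{-3/2}$ for $\alpha\geq1$. We also need the Newtonian potential of a Gaussian:
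\begin{equation}\label{newton}
T_\rho(1/r)=\frac{\zeta(\beta(\rho)r)}{\rho r},\qquad
\zeta(y):=y\int_0^1\frac{e^{-\alpha y^2/2}}{\sqrt{2\pi\alpha}}\,\d\alpha\leq\frac32\eta(y).
\end{equation}
The inequality holds because the density proportional to $\alpha^{-1/2}e^{-\alpha y^2/2}$ on $[0,1]$ has mean at most $1/3$.

\begin{lemma}\label{abel}
For every $\delta>0$, there is a finite positive measure $U_\delta$ on $[0,\delta]$ such that $1_{[0,\delta]}\leq K*U_\delta\leq1_{[0,1+\delta]}$ a.e.
\end{lemma}
\begin{proof}
By \eqref{q}, the function $2/(y\eta)=(2/y)\sum_{i\geq0}(1-\eta)^i$ is a Gaussian mixture $\widehat U$. Since $\widehat K\widehat U=2/y^2$, uniqueness of Laplace transforms gives $K*U=1$ a.e.\ on $[0,\infty)$. Restrict $U$ to $[0,\delta]$.
\end{proof}

For $0\leq d\leq1/5$, let $\mu_d$ be the uniform probability measure on $[\frac15-d,\frac15+d]$, with $\mu_0$ a point mass. Define
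$$W_d(y):=y\,\widehat{\mu_d}(y)/\eta(y).$$

\begin{lemma}\label{decr}
The function $W_d$ is nonincreasing on $(0,\infty)$. In particular, $W_d\leq1/\eta'(0)$.
\end{lemma}
\begin{proof}
Let $p:=y^2/2$. The inequality $e^{2x}\geq1+2x+2x^2$ is equivalent to $\coth x-1/x\leq x/(1+x)$ for $x>0$. Hence
$$-\partial_p\log\widehat{\mu_d}=\frac15-d\Big(\coth(dp)-\frac1{dp}\Big)\geq\frac15-\frac{d^2p}{1+dp}\geq\frac1{5+p},$$
with the obvious reading at $d=0$. By Kummer's transformation,
$$-\partial_p\log\widehat K=\frac{{}_1F_1(2;7/2;p)}{5\,{}_1F_1(2;5/2;p)}\leq\frac1{5+p}.$$
To see the last inequality, clear denominators and compare coefficients of $p^i$. The comparison reads $5+i(i+5/2)/(i+1)\leq5+2i$, which holds for all integers $i\geq0$. Since $W_d=\widehat{\mu_d}/\widehat K$, the lemma follows.
\end{proof}

The next lemma is a weighted form of the spherical estimate in \cite[Lemma 5.4]{hwang}.

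\begin{lemma}\label{sphere}
Let $0<\tau<1$, and let $W>0$ be a bounded radial function on $\R^3$. Define the radial function $H$ by $T_\tau(WT_\tau\fo)=H\fo$. If $\phi\colon\R^3\to\R$ is square integrable and has mean zero on a.e.\ sphere centered at $0$, then
$$\E[W(T_\tau\phi)^2]\leq\E[H\phi^2].$$
Equality holds only if $\phi=\langle v,\fo\rangle$ for some $v\in\R^3$.
\end{lemma}
\begin{proof}
Let $R,S$ be the norms of two $\tau$-correlated standard Gaussian vectors. By orthogonality, we may assume that $\phi$ is a radial function $\phi_0$ times a normalized spherical harmonic of degree $l\geq1$. By the Funk--Hecke formula, $T_\tau\phi$ is the same harmonic times $\E[\lambda_l\phi_0(S)\mid R]$. Here $\lambda_l$ is the Bessel ratio $I_{l+1/2}/I_{1/2}$ at $\tau RS/(1-\tau^2)$, which is positive and strictly decreasing in $l$. Let $h(R):=\E[\lambda_1\mid R]$, so that $T_\tau\fo=h\fo$. By Cauchy--Schwarz,
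$$\E[W(T_\tau\phi)^2]\leq\E[W(R)h(R)\lambda_1\phi_0(S)^2]=\E[H\phi^2].$$
Equality forces $\phi_0=0$, or $l=1$ and $\phi_0$ constant.
\end{proof}

\section{Eigenvalue Bounds}

The Laguerre polynomials
$$e_i:=L_i^{(1/2)}(r^2/2)/\sqrt{n_i},\qquad n_i:=\binom{i+1/2}{i},\qquad i\geq0,$$
form an orthonormal basis of the radial functions on $\R^3$, and $T_ae_i=a^{2i}e_i$. For radial $m$, write $m_i:=\E[me_i]$. We will use the generating function
\begin{equation}\label{gen}
\sum_{i\geq0}\sqrt{n_i}\,e_iz^i=(1-z)^{-3/2}\exp\Big(-\frac{z}{1-z}\cdot\frac{r^2}2\Big).
\end{equation}

\subsection{Radial Functions}

\begin{lemma}\label{radial}
Let $0<a\leq3/4$, $\beta:=\beta(a)$ and $h:=\eta(\beta r)$. There is $\Lambda=\Lambda(a)>0$ such that every nonzero square integrable radial $m$ satisfies
$$(m,T_am)-\Lambda(\E m)^2<\E[hm^2].$$
\end{lemma}
\begin{proof}
Parametrize $\lambda>0$ by $\lambda=t^2/(1-t^2)$, so that $\lambda=\beta^2$ corresponds to $t=a$. By \eqref{gen},
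$$\sum_{i,j}\sqrt{n_in_j}\,\E[e_ie_je^{-\lambda r^2/2}]z^iw^j=\frac{(1-t^2)^{3/2}}{[(1-t^2z)(1-t^2w)-(1-t^2)^2zw]^{3/2}}.$$
The right side has nonnegative Taylor coefficients. So, by \eqref{q}, multiplication by $1-h$ has nonnegative matrix entries in the basis $(e_i)$. Setting $w=0$ shows moreover that the $i$th coefficient of
\begin{equation}\label{theta}
\int_0^\infty\Theta(\lambda)\frac{e^{-\lambda r^2/2}}{\sqrt{2\pi\lambda}}\,\d\lambda
\end{equation}
is $C_i\int_0^1\Theta\, t^{2i}\,\d t$, where $C_i>0$ does not depend on $\Theta$.

Let $\psi:=1/r-\sqrt{2/\pi}$. Then $\psi_0=0$. For $i\geq1$ we have $\psi_i>0$, since $1/r$ corresponds to $\Theta=1$. Apply the inequality $2|m_im_j|\leq m_i^2\psi_j/\psi_i+m_j^2\psi_i/\psi_j$ to the matrix of $1-h$. When $m_0=0$, this gives
\begin{equation}\label{schur}
\E[hm^2]-(m,T_am)\geq\sum_{i\geq1}\epsilon_im_i^2,\qquad \epsilon_i:=\frac{(h\psi-T_a\psi)_i}{\psi_i}.
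\end{equation}
Up to an additive constant, $h\psi-T_a\psi$ equals $h/r+\sqrt{2/\pi}(1-h)-T_a(1/r)$. By \eqref{eta}--\eqref{newton}, the latter has the form \eqref{theta} with
$$\Theta=\frac{\sqrt\lambda-\lambda}{\beta^2}-\frac{1-a}a\quad(t<a),\qquad
\Theta=\frac{2\sqrt\lambda}{\beta^2}\,q(\lambda/\beta^2)\geq\frac{4\beta}{3\pi\lambda}\quad(t>a).$$
We have $\Theta\leq0$ for $t<a$. If $a\geq1/3$, this follows from $\sqrt\lambda-\lambda\leq1/4$. If $a<1/3$, it follows from $\sqrt\lambda-\lambda\leq\beta-\beta^2$. Therefore
\begin{equation}\label{rows}
\epsilon_i=(2i+1)\int_0^1\Theta\,t^{2i}\,\d t\geq\frac{2i+1}3a^{2i-2}\epsilon_1.
\end{equation}

We now compute $\epsilon_1$. The term $h/r$ contributes
$$\int_0^a3t^2(1-\lambda/\beta^2)\,\d t=a-3\beta^{-2}(\operatorname{artanh}a-a).$$
Since $e_1$ is proportional to $3-r^2$, the term $\sqrt{2/\pi}(1-h)$ contributes
$$\E[(r^2-3)h]=\E[r\partial_rh]=\frac4{\pi\beta^2}\int_0^{\beta^2}\frac{\sqrt\lambda\,\d\lambda}{(1+\lambda)^2}.$$
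The last term contributes $-a^2$. Altogether,
$$\beta^2\epsilon_1=\frac{a^3}{1+a}+\frac4\pi\big(\arcsin a-a\sqrt{1-a^2}\big)-3(\operatorname{artanh}a-a).$$
This function of $a$ vanishes at $0$. Its derivative is $a^2$ times the decreasing function
$$\frac{3+2a}{(1+a)^2}+\frac8{\pi\sqrt{1-a^2}}-\frac3{1-a^2},$$
so it first increases and then decreases. At $a=3/4$ it exceeds $.241+.448-.669>0$. Thus $\epsilon_1>0$ for $0<a\leq3/4$, and all $\epsilon_i$ are positive by \eqref{rows}.

The lower bound for $\Theta$ near $t=1$ gives $\liminf_i i\epsilon_i>0$. Also $\sum_iih_i^2<\infty$, as $h$ is Lipschitz. Hence $\sum_{i\geq1}h_i^2/\epsilon_i<\infty$. For general $m$, \eqref{schur} gives
$$\E[hm^2]-(m,T_am)\geq\sum_{i\geq1}(\epsilon_im_i^2+2m_0h_im_i)-m_0^2\geq\frac12\sum_{i\geq1}\epsilon_im_i^2-\Big(1+2\sum_{i\geq1}\frac{h_i^2}{\epsilon_i}\Big)m_0^2.$$
Any $\Lambda$ larger than the last bracket works.
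\end{proof}

\begin{lemma}\label{six}
If $m$ is bounded and radial with $\E m=0$, then $(m,T_{3/5}m)\leq.38\,\E[re^{-r^2/12}m^2]$.
\end{lemma}
\begin{proof}
Let $\E_*$ and $\operatorname{Var}_*$ refer to the law under which $w:=5r^2/12$ is a standard exponential variable. For radial $\phi$ we have $\E[\phi\,e^{r^2/12}/r]=\frac65\sqrt{2/\pi}\,\E_*\phi$. We claim that every finite sum $\phi=\sum_{i\geq1}(3/5)^iz_ie_i$ satisfies
\begin{equation}\label{var}
\operatorname{Var}_*\phi\leq.39\sum_{i\geq1}z_i^2.
\end{equation}
Granting this, take $z_i:=(3/5)^im_i$ for $i\leq N$. Since $\E m=0$, Cauchy--Schwarz gives
$$\Big(\sum z_i^2\Big)^2=\big(\E[m(\phi-\E_*\phi)]\big)^2\leq\E[re^{-r^2/12}m^2]\cdot\frac65\sqrt{\frac2\pi}\cdot.39\sum z_i^2.$$
The constant is less than $.38$, so the lemma follows as $N\to\infty$.

To prove \eqref{var}, split $\phi-\E_*\phi$ into its component along the unit vector $1-w$ and a remainder orthogonal to $1$ and $w$. Let $\xi_i:=(3/5)^i\E_*[e_i(1-w)]$. By \eqref{gen},
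$$\sum_i\sqrt{n_i}\,\E_*[e_i(1-w)]z^i=\frac65z\sum_{j\geq0}k_jz^j,\qquad \sum_{j\geq0}k_jz^j:=(1-z)^{-1/2}(1+z/5)^{-2}.$$
Here $k_0=1$ and $k_1=1/10$. With $c_j:=4^{-j}\binom{2j}j$, we have $k_j=\sum_{l=0}^j(l+1)(-1/5)^lc_{j-l}$. The terms of this alternating sum decrease in size, so $0\leq k_j\leq c_j\leq3/8$ for $j\geq2$. Since $n_1=3/2$, $n_2=15/8$, and $n_i\geq35/16$ for $i\geq3$, we obtain
$$\xi_1^2=.3456,\qquad\sum_{i\geq2}\xi_i^2\leq1.44\Big(\frac{(.36)^2}{100}\cdot\frac8{15}+\frac9{64}\cdot\frac{16}{35}\cdot\frac{(.36)^3}{.64}\Big)<.0078.$$

Averaging Mehler's kernel over spheres gives $\sum_i(.36)^ie_i^2=(e^{.9w}-e^{-3.6w})/(2.304\,w)$. Also $\E_*e_1^2=1.02$. By Frullani's integral,
$$\sum_{i\geq2}(.36)^i\E_*e_i^2=\frac{\log46}{2.304}-1-.3672<.295.$$
As $e_1$ is affine in $w$, the remainder has squared norm at most $.295\sum_{i\geq2}z_i^2$. Since $.3456/.39+.0078/.095<1$, Cauchy--Schwarz bounds the other component by
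$$\Big(\sum_i\xi_iz_i\Big)^2\leq.39z_1^2+.095\sum_{i\geq2}z_i^2.$$
Adding the two bounds proves \eqref{var}.
\end{proof}

\subsection{A Weighted Mean Zero Inequality}

\begin{lemma}\label{weighted}
Let $0\leq d\leq1/5$ and $0<a\leq25/42$. Let $n\geq3$ and let $g\colon\R^n\to B^3$ satisfy $\E g=0$. There is a three-dimensional subspace $E$ such that, with $y:=\beta(\sqrt a)\|x_E\|$,
$$\E\big[W_d(y)\|T_{\sqrt a}\,g\|^2\big]\leq\E\big[W_d(y)\eta(y)^2\big].$$
\end{lemma}
\begin{proof}
Choose $E$ to contain the row space of the $3\times n$ matrix $\E[g(X)X^T]$, and identify $E$ with $\R^3$. Put $\tau:=\sqrt a$, $\beta:=\beta(\tau)$ and $W:=W_d(\beta r)$. On $\R^3$, let $\mathcal K\phi:=T_\tau(WT_\tau\phi)$. We have $WT_\tau\fo=\beta x\,\widehat{\mu_d}(\beta r)$. So a Gaussian integral evaluates the function $H$ of Lemma \ref{sphere}:
$$H=\beta\tau r\int G_v\,\d\mu_d(v),\qquad G_v:=(1+av)^{-5/2}\exp\Big(-\frac{av}{1+av}\cdot\frac{\beta^2r^2}2\Big).$$
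Note that $G_v$ is decreasing and log-convex in $v$, and that $\mu_d$ has mean $1/5$.

We prove two bounds for bounded radial $m$. By \eqref{newton}, $WT_\tau(1/r)\leq\frac{3\beta}{2\tau}\widehat{\mu_d}(\beta r)$. Applying $T_\tau$ and then Chebyshev's integral inequality,
$$\mathcal K(1/r)\leq\frac{3\beta}{2\tau}\int(1+av)G_v\,\d\mu_d(v)\leq\frac{3(1+a/5)}{2a}\cdot\frac Hr.$$
The kernel of $\mathcal K$ is symmetric and positive, and $\frac32a(1+a/5)\leq1$ for $a\leq25/42$. The Schur test therefore gives
\begin{equation}\label{high}
a^2(m,\mathcal Km)\leq\E[Hm^2].
\end{equation}

Next, $a\beta^2/(5+a)\leq1/6$ for $a\leq3/5$. So Jensen's inequality gives
$$\eta'(0)H\geq c(a)\,re^{-r^2/12},\qquad c(a):=\frac4{3\sqrt{2\pi}}\cdot\frac a{\sqrt{1-a}\,(1+a/5)^{5/2}}.$$
The function $c(a)/a^2$ decreases on $(0,3/5]$, and $c(3/5)=.3801\ldots$. If $\E m=0$, then Lemmas \ref{decr} and \ref{six} yield
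\begin{equation}\label{low}
(m,\mathcal Km)\leq\frac{(m,T_am)}{\eta'(0)}\leq\Big(\frac{5a}3\Big)^2\frac{(m,T_{3/5}m)}{\eta'(0)}\leq\E[Hm^2].
\end{equation}

Expand $g$ in the orthonormal Hermite basis of $E^\perp$, with coefficients $g_\nu\colon E\to\R^3$. By the choice of $E$ and the assumption $\E g=0$, we have $\E g_\nu=0$ for $|\nu|\leq1$. Split each coordinate of $g_\nu$ into its radial part and a part with zero spherical means. Both $\mathcal K$ and multiplication by $H$ preserve this splitting. Apply Lemma \ref{sphere} to the second part. To the radial part, apply \eqref{low} if $|\nu|\leq1$ and \eqref{high} otherwise. Then
$$\E[W\|T_\tau g\|^2]=\sum_\nu a^{|\nu|}(g_\nu,\mathcal Kg_\nu)\leq\E[H\|g\|^2]\leq\E H=\E[W\|T_\tau\fo\|^2].\qedhere$$
\end{proof}

\section{Change of Measure}

We first prove a comparison principle whose initial condition is imposed only on the zero set of an odd map. The use of Morse index bounds in space-time is in the spirit of White's work on mean curvature flow \cite{white}.

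\begin{lemma}\label{morse}
Let $n\geq4$ and let $u\colon\R^n\to\R^3$ be continuous and odd. Let $v(p,t)$ be smooth on $\R^n\times[0,1]$ and even in $p$, with $v$ and $\partial_tv$ bounded. Suppose that $\partial_tv\geq\frac12\Delta_{E^\perp}v$ everywhere, for every three-dimensional subspace $E$. Then
$$v(0,1)\geq\inf\{v(p,0)\colon u(p)=0\}.$$
\end{lemma}
\begin{proof}
Subtracting a constant, assume the infimum is $0$. Suppose that $v(0,1)<0$, and choose $t_1\in(0,1)$ with $v(0,t_1)<0$. On $\R^n\times(0,1)$, let
$$w:=v+\epsilon\big(\|p\|^2+nt+\sqrt t+(1-t)^{-1}\big),$$
with $\epsilon>0$ so small that $w(0,t_1)<0$. The open set $\Omega:=\{w<0\}$ is bounded, stays away from $t=1$, and is invariant under $p\mapsto-p$. For every $E$,
\begin{equation}\label{strict}
\partial_tw\geq\tfrac12\Delta_{E^\perp}w+3\epsilon.
\end{equation}
Choose $t_0>0$ so that $\partial_tw\geq1$ and $|v(p,t)-v(p,0)|\leq\epsilon$ whenever $t\leq t_0$. On $\Omega_0:=\Omega\cap\{t<t_0\}$ we then have $v(p,0)<0$, and hence $u(p)\neq0$.

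We claim that the pair $(\Omega,\Omega_0)$ is $3$-connected. Let $\phi\colon(B^j,\partial B^j)\to(\Omega,\Omega_0)$ with $j\leq3$. We may assume that $\phi$ is smooth, and that $w\leq-3\delta<0$ on its image. By Sard's theorem, there is a linear function $\ell$ such that $\tilde w:=w+\ell$ is a Morse function, $|\ell|\leq\delta$ on $\Omega$, and $\|\nabla\ell\|<\min(1,3\epsilon)$.

At a critical point of $\tilde w$, \eqref{strict} shows that the $n-3$ largest eigenvalues of the Hessian in $p$ have negative sum. So the Morse index is at least $4$.

Consider the flow of $-\chi(t)\nabla\tilde w$, where $\chi\geq0$ is smooth, vanishes near $0$, and equals $1$ for $t\geq t_0/2$. Trajectories starting in $\{w\leq-\frac52\delta\}$ remain in compact subsets of $\Omega$. Since $\partial_t\tilde w>0$ for $t\leq t_0$, each such trajectory either enters $\Omega_0$ and stays there, or converges to a critical point of $\tilde w$. The stable manifolds of these critical points have codimension at least $4$. So a generic small translate of $\phi$ misses all of them. By compactness, the flow carries this translate into $\Omega_0$ in finite time, keeping its boundary in $\Omega_0$. This proves the claim.

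Give $S^3$ the cell structure with two antipodal cells in each dimension. The constant map from $S^3$ to $(0,t_1)\in\Omega$ is equivariant. Proceeding by dimension, use the claim to push one cell of each pair into $\Omega_0$ relative to its boundary, and move the other cell symmetrically. This gives an equivariant map $S^3\to\Omega_0$. Composing it with $(p,t)\mapsto u(p)$ gives a continuous odd map $S^3\to\R^3\setminus\{0\}$, contrary to the Borsuk--Ulam theorem.
\end{proof}

\begin{lemma}[\textbf{Change of Measure}]\label{transfer}
Let $n\geq4$ and let $u\colon\R^n\to\R^3$ be continuous and odd. Let $R\colon\R^n\to[0,\infty)$ be measurable and even. Let $\nu$ be a finite positive measure on $(0,\infty)$, let $0<\sigma\leq1$, and put $c:=\sqrt{1-\sigma^2}$. Suppose that
$$\int\big[\P(R(cp+\sigma X)\leq r)-\P(\sigma\|Z\|\leq r)\big]\,\d\nu(r)\geq0\qquad\text{whenever }u(p)=0.$$
Then
$$\int\big[\P(R(X)\leq r)-\P(\|Z\|\leq r)\big]\,e^{-(\sigma^{-2}-1)r^2/2}\,\d\nu(r)\geq0.$$
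\end{lemma}
\begin{proof}
Let $\sigma_t^2:=\sigma^2+c^2t$ and $\varphi_t(r):=\sigma_t^{-3}e^{-r^2/(2\sigma_t^2)}$. Fix $r$ and a three-dimensional subspace $E$, and define
$$J:=1_{\{R(cp+\sigma_tX)\leq r\}}-1_{\{\sigma_t\|X_E\|\leq r\}},\qquad A_r(p,t):=\E J.$$
The function $A_r$ is even in $p$ and does not depend on $E$. Its first term solves the heat equation $\partial_t=\frac12\Delta$, and its second term does not depend on $p$. Differentiating Gaussian densities,
$$\Big(\partial_t-\frac12\Delta_{E^\perp}\Big)A_r=\frac{c^2}{2\sigma_t^2}\E[(\|X_E\|^2-3)J],\qquad \partial_t\log\varphi_t(r)=\frac{c^2}{2\sigma_t^2}\Big(\frac{r^2}{\sigma_t^2}-3\Big).$$
Consequently,
$$\Big(\partial_t-\frac12\Delta_{E^\perp}\Big)\frac{A_r}{\varphi_t(r)}=\frac{c^2}{2\sigma_t^2\varphi_t(r)}\,\E\Big[\Big(\|X_E\|^2-\frac{r^2}{\sigma_t^2}\Big)J\Big]\geq0,$$
because $J\leq0$ where $\sigma_t\|X_E\|\leq r$, and $J\geq0$ elsewhere. So, for every $N<\infty$, Lemma \ref{morse} applies to
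$$v(p,t):=\int_{(0,N]}A_r(p,t)\frac{\varphi_0(r)}{\varphi_t(r)}\,\d\nu(r).$$
Since $|A_r|\leq1$, it gives $v(0,1)\geq-\nu((N,\infty))$. Let $N\to\infty$.
\end{proof}

\section{Proof of Main Theorem: Positive Correlation}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Take $h$ and $\Lambda$ from Lemma \ref{radial} with $a=\rho$, and let
$$\mathcal J(g):=\St_\rho(g)-\Lambda\|\E g\|^2.$$
Since $T_\rho$ is compact, $\mathcal J$ attains its maximum on the weakly compact set of measurable $g\colon\R^n\to B^3$. Let $g$ be any maximizer. By Lemma \ref{dim} below, after a rotation we may regard $g$ as a function on $\R^3$.

Apply Lemma \ref{radial} to the radial part of each coordinate of $g$. Apply Lemma \ref{sphere} to the remaining part, with $W=1$ and $\tau=\sqrt\rho$, so that $H=h$. We get
$$\mathcal J(g)\leq\E[h\|g\|^2]\leq\E h=F(\rho).$$
Standard functions attain this value, so equality holds throughout. Thus $g=Q\fo$ for a $3\times3$ matrix $Q$, and $\|g\|=1$ a.e. Hence $Q$ is orthogonal. The maximizers of $\mathcal J$ are therefore exactly the standard functions. Finally, $\mathcal J(f)=\St_\rho(f)$ when $\E f=0$.
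\end{proof}

\section{Proof of Main Theorem: Negative Correlation}

In the next three lemmas, $f\colon\R^n\to B^3$ is a fixed odd measurable function. Adding an unused variable if necessary, we assume $n\geq4$. For $0<\varrho<1$ we have $\|T_\varrho f\|<1$, so we may define
$$Y_\varrho:=\eta^{-1}(\|T_\varrho f\|),\qquad P_\varrho(y):=\P(Y_\varrho(X)\leq y)-\P(\beta(\varrho)\|Z\|\leq y).$$
Call a nonnegative $\omega\in L^1(\d\eta)$ \textbf{$\varrho$-good} if $\int_0^\infty P_\varrho\,\omega\,\d\eta\geq0$. By Fubini's theorem, any $\d\eta$-integrable positive mixture of $\varrho$-good functions is $\varrho$-good.

\begin{lemma}\label{good}
Let $s:=\varrho^{-2}-1$ and $\alpha\geq0$.
\begin{itemize}
\item[(i)] If $s+\alpha\geq1/3$, then $y\widehat K(y)e^{-\alpha y^2/2}$ is $\varrho$-good.
\item[(ii)] If $s+\alpha\geq.68$ and $0\leq d\leq1/5$, then $y\widehat{\mu_d}(y)e^{-\alpha y^2/2}$ is $\varrho$-good.
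\end{itemize}
\end{lemma}
\begin{proof}
Let $W:=1$ in case (i) and $W:=W_d$ in case (ii). The function in question is $W\eta\, e^{-\alpha y^2/2}$. Put
$$\sigma^2:=\frac s{s+\alpha},\qquad c:=\sqrt{1-\sigma^2},\qquad b:=c\varrho,\qquad a:=\frac1{1+s+\alpha}.$$
Then $a\leq3/4$ in case (i), and $a\leq25/42$ in case (ii). For $p\in\R^n$, let $g_p(x):=f(bp+\sqrt{1-b^2}\,x)$. Direct substitution gives
$$\E g_p=T_bf(p),\qquad T_{\sqrt a}\,g_p(x)=T_\varrho f(cp+\sigma x),\qquad\beta(\sqrt a)=\sigma\beta(\varrho).$$

Let $\Phi(y):=\int_y^\infty W\eta\,\d\eta$. Since $W$ is nonincreasing, $\Phi$ is a convex function of $\eta^2$. That is, for all $Y\geq0$ and $y>0$,
$$\Phi(Y)-\Phi(y)\geq\tfrac12W(y)\big(\eta(y)^2-\eta(Y)^2\big).$$
Suppose $T_bf(p)=0$. Take $Y=Y_\varrho(cp+\sigma X)$ and $y=\beta(\sqrt a)\|X_E\|$, so that $\eta(Y)=\|T_{\sqrt a}\,g_p(X)\|$. In case (i), the right side has nonnegative expectation for any three-dimensional $E$, by Theorem \ref{main}(b). In case (ii), the same holds for the subspace given by Lemma \ref{weighted}. In both cases,
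$$\E\,\Phi(Y_\varrho(cp+\sigma X))\geq\E\,\Phi(\sigma\beta(\varrho)\|Z\|).$$
This is the hypothesis of Lemma \ref{transfer}, with $u=T_bf$, $R=Y_\varrho/\beta(\varrho)$ and $\d\nu(r)=-\d\Phi(\beta(\varrho)r)$. For $y=\beta(\varrho)r$ we have $(\sigma^{-2}-1)r^2=\alpha y^2$. So the conclusion of that lemma is the desired inequality.
\end{proof}

Now fix $0<\rho<1$. For $j\geq0$, let $s_j:=\rho^{-2j}-1$ and
\begin{equation}\label{etaj}
\eta_j(r):=r\int_0^\infty(1-\lambda s_j)_+\frac{e^{-\lambda r^2/2}}{\sqrt{2\pi\lambda}}\,\d\lambda.
\end{equation}
Then $\eta_0=1$, and $\eta_j(r)=\eta(r/\sqrt{s_j})=\eta(\beta(\rho^j)r)$ for $j\geq1$. For $j\geq1$, put $j^-:=(j-2)_+$ and
$$\omega_j:=\frac{\eta_{j^-}-\eta_j}{s_j-s_{j^-}}+\frac{\eta_{j+2}-\eta_j}{s_{j+2}-s_j}.$$

\begin{lemma}\label{tent}
For every $j\geq1$, the function $y\mapsto\omega_j(\sqrt{s_j}\,y)$ is $\rho^j$-good.
\end{lemma}
\begin{proof}
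Let $s:=s_j$, $\alpha_0:=s_j/s_{j+2}$ and $\alpha_1:=s_j/s_{j^-}\in(1,\infty]$. Substitute $\alpha=\lambda s$ in \eqref{etaj}. The two terms of $\omega_j$ cancel for $\alpha\leq\alpha_0$, and $\omega_j(\sqrt s\,y)$ is a positive multiple of $y\widehat V(y)$, where
$$V(\alpha):=\frac1{\sqrt\alpha}\Big(1-\frac{1-\alpha}{1-\alpha_0}\Big)_+\quad(\alpha\leq1),\qquad
V(\alpha):=\frac1{\sqrt\alpha}\Big(1-\frac{\alpha-1}{\alpha_1-1}\Big)_+\quad(\alpha\geq1).$$
For $0<\ell<1$, the set $I:=\{V>\ell\}$ is a bounded interval $(\alpha_-,\alpha_+)$ with $\alpha_0\leq\alpha_-<1<\alpha_+$. As $V$ is the integral of the indicators $1_I$ over $\ell$, it suffices to show that each $y\widehat{1_I}(y)$ is good.

Put $\kappa:=(1-s)_+$. We claim that
\begin{equation}\label{ends}
\alpha_0\geq\frac{j\kappa}{j+2},\qquad\frac1{\alpha_1-1}\leq\frac{j^-}2.
\end{equation}
The second inequality follows from convexity of $j\mapsto s_j$ and $s_0=0$. For the first, if $j=1$ then $\alpha_0=1/(3+3s+s^2)\geq\kappa/3$. If $j\geq2$, then
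$$\alpha_0=\rho^4\frac{1-\rho^{2j}}{1-\rho^{2j+4}}\geq\frac{j\rho^4}{j+2},\qquad\rho^4\geq\frac1{1+s}\geq\kappa.$$
Set $V(0):=0$. By \eqref{ends},
\begin{align*}
V(.68\kappa)&\leq\frac{(.68-.16j)_+}{\sqrt{.68}}\leq\frac{(1-.44j^-)_+}{\sqrt{1.88}}\leq V(1.88),\\
V(.76\kappa)&\leq\frac{(.76-.12j)_+}{\sqrt{.76}}\leq\frac{(1-.04j^-)_+}{\sqrt{1.08}}\leq V(1.08).
\end{align*}
The middle inequality of the first line is trivial for $j\geq5$. For $j=1,2,3,4$, its left side is at most $.64,.44,.25,.05$, and its right side is at least $.72,.72,.40,.08$. The middle inequality of the second line is trivial for $j\geq7$. For $j\leq6$, its left side is at most $.74$ and its right side is at least $.80$. We conclude that
\begin{equation}\label{imp}
\alpha_-<.68\kappa\ \Longrightarrow\ \alpha_+>1.88,\qquad\alpha_-<.76\kappa\ \Longrightarrow\ \alpha_+>1.08.
\end{equation}

Let $A:=.68\kappa$, so that $s+A\geq.68$. By Lemma \ref{good}(ii) with $d=0$, the function $y\widehat\mu(y)$ is good for every finite positive measure $\mu$ on $[A+\frac15,\infty)$. This settles the case $\alpha_-\geq A+\frac15$. In the two remaining cases, we split off one good piece from $1_I$ and leave such a measure.

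\textbf{Case 1: $A\leq\alpha_-<A+\frac15$.} We have $\alpha_-+\alpha_+\geq2A+\frac25$. Indeed, if $\alpha_-\geq.76\kappa$, then the sum is at least $.76\kappa+1\geq1.36\kappa+.4$. Otherwise, \eqref{imp} gives $\alpha_+>1.08\geq A+\frac25$. So $I$ contains the open interval with center $A+\frac15$ and radius $d:=A+\frac15-\alpha_-\leq\frac15$. That interval contributes $2d\,y\widehat{\mu_d}(y)e^{-Ay^2/2}$, which is good by Lemma \ref{good}(ii). The rest of $I$ lies in $[A+\frac15,\infty)$.

\textbf{Case 2: $\alpha_-<A$.} Let $\delta:=A+\frac15-\alpha_-$. By \eqref{imp}, $\alpha_-+1+\delta\leq1.88<\alpha_+$. By Lemma \ref{abel}, the difference $1_I-(K*U_\delta)(\cdot-\alpha_-)$ is nonnegative and supported in $[A+\frac15,\infty)$. The subtracted term contributes
$$\int y\widehat K(y)\,e^{-(\alpha_-+\alpha)y^2/2}\,\d U_\delta(\alpha).$$
This is good by Lemma \ref{good}(i), since $s+\alpha_-\geq s+\kappa/3\geq1/3$.
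\end{proof}

\begin{lemma}[\textbf{Recursion}]\label{rec}
Let $D(\varrho):=F(\varrho)-\St_\varrho(f)$. For every $0<\rho<1$,
$$2(1+\rho^{-2})D(\rho)\geq(\rho^2+\rho^{-2}-1)D(\rho^2)+(1-\rho^2)^2\sum_{i\geq2}\rho^{2i-4}D(\rho^{2i}).$$
\end{lemma}
\begin{proof}
Let $D_0:=0$. For $j\geq1$, let
$$D_j:=D(\rho^j),\qquad R_j:=\sqrt{s_j}\,Y_{\rho^j},\qquad Q_j(r):=\P(R_j(X)\leq r)-\P(\|Z\|\leq r).$$
Then $\|T_{\rho^j}f\|=\eta_j(R_j)$. Integrating distribution functions gives
\begin{equation}\label{diag}
D_{2j}=\E\,\eta_j(\|Z\|)^2-\E\,\eta_j(R_j)^2=2\int Q_j\,\eta_j\,\d\eta_j.
\end{equation}
For $i,j\geq1$, Cauchy--Schwarz and Young's inequality for increasing functions give
$$\langle T_{\rho^i}f,T_{\rho^j}f\rangle\leq\eta_i(R_i)\eta_j(R_j)\leq\int_0^{R_i}\eta_j\,\d\eta_i+\int_0^{R_j}\eta_i\,\d\eta_j.$$
Both steps are equalities for $\fo$, where $R_i=R_j=r$. Taking expected values,
\begin{equation}\label{off}
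D_{i+j}\geq\int Q_i\,\eta_j\,\d\eta_i+\int Q_j\,\eta_i\,\d\eta_j.
\end{equation}
Interpret integrals against $\d\eta_0$ as zero. Then \eqref{off} also holds for $i=0$, because $\langle f,T_{\rho^j}f\rangle\leq\eta_j(R_j)$. Combining \eqref{diag} and \eqref{off}, for $0\leq i<j$ we have
\begin{equation}\label{edge}
2D_{i+j}-D_{2i}-D_{2j}\geq2\int Q_i(\eta_j-\eta_i)\,\d\eta_i+2\int Q_j(\eta_i-\eta_j)\,\d\eta_j.
\end{equation}

Sum \eqref{edge} over the pair $(0,1)$ and all pairs $(i,i+2)$ with $i\geq0$, giving the pair $(i,j)$ the weight $(\rho^{-4}-1)/(s_j-s_i)$. These weights equal $1+\rho^{-2}$ and $\rho^{2i}$, respectively, so the sums converge absolutely. The right sides add up to
$$2(\rho^{-4}-1)\sum_{j\geq1}\int Q_j\,\omega_j\,\d\eta_j,$$
which is nonnegative by Lemma \ref{tent}. The left sides add up to $-\sum_{l\geq1}b_lD_l$, where
$$\sum_{l\geq0}b_lz^l=(1+\rho^{-2})(1-z)^2+\sum_{i\geq0}\rho^{2i}(z^i-z^{i+2})^2=(1+\rho^{-2})(1-z)^2+\frac{(1-z^2)^2}{1-\rho^2z^2}.$$
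Thus $b_1=-2(1+\rho^{-2})$, $b_2=\rho^2+\rho^{-2}-1$, and $b_{2i}=(1-\rho^2)^2\rho^{2i-4}$ for $i\geq2$. The coefficients with odd $l\geq3$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
First let $f\colon\R^n\to B^3$ be odd and not standard. By part (b), $D(\rho)>0$ for $0<\rho\leq3/4$. All coefficients in Lemma \ref{rec} are positive. So if $D>0$ on $(0,\rho_0]$, then $D>0$ on $(0,\sqrt{\rho_0}\,]$. By induction, $D>0$ on $(0,1)$. For standard $f$ we have $D=0$.

Now let $f\colon\R^n\to B^3$ be arbitrary, with even part $f_e$ and odd part $f_o$. The function $f_o$ takes values in $B^3$. For $0<\rho<1$, the Hermite expansion gives
$$\St_{-\rho}(f)=\St_\rho(f_e)-\St_\rho(f_o)\geq-F(\rho)=F(-\rho).$$
Equality holds exactly when $f_e=0$ a.e.\ and $f_o$ is standard.
\end{proof}

\section{Appendix: Dimension Reduction}

The following is a penalized version of the second variation argument of \cite{ht} and \cite[Section 6]{hwang}. The penalty removes the need to preserve a constraint.

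\begin{lemma}\label{dim}
Let $0<\rho<1$ and $\Lambda>0$. Suppose $g$ maximizes $\mathcal J(g)=\St_\rho(g)-\Lambda\|\E g\|^2$ among measurable functions $\R^n\to B^3$. Then, after a rotation, $g$ depends on at most three coordinates.
\end{lemma}
\begin{proof}
Let $G:=T_\rho g-\Lambda\E g$. It is smooth and bounded, with bounded derivatives of all orders. The admissible set is convex, so $g$ maximizes the linear functional $(\cdot,G)$ on it. That is, $\langle g,G\rangle=\|G\|$ a.e.

Let $w$ be a unit vector with $\E[\langle w,X\rangle g(X)]=0$. Put $g_t:=g(\cdot+tw)$ and $x_w:=\langle w,x\rangle$, and let $\partial$ be the distributional derivative in the direction $w$. Then $\E\,\partial g=0$. All pairings below are smooth in $t$, since the translation can be moved onto the Gaussian kernels.

For every nonnegative polynomial $\pi$, the function $t\mapsto(g_t,\pi G)$ is maximal at $t=0$. Hence $(\partial g,\pi G)=0$. Taking $\pi=(x_w\pm1)^2$ gives $(\partial g,x_wG)=0$. Gaussian integration by parts now yields
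$$(\partial^2g,G)=(\partial g,x_wG-\partial G)=-\rho(\partial g,T_\rho\partial g).$$
Therefore
$$0\geq\frac{\d^2}{\d t^2}\Big|_{t=0}\mathcal J(g_t)=2(\partial g,T_\rho\partial g)+2(\partial^2g,G)=2(1-\rho)\,\E\|T_{\sqrt\rho}\,\partial g\|^2,$$
and so $\partial g=0$. Thus $g$ is invariant under translations in the kernel of the $3\times n$ matrix $\E[g(X)X^T]$. This kernel has codimension at most three.
\end{proof}

\begin{thebibliography}{HNPTW21}
\bibitem[AK18]{ak} A.~Akopyan and R.~Karasev, \emph{Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures}, arXiv:1808.07350, 2018.
\bibitem[Bor85]{borell} C.~Borell, \emph{Geometric bounds on the Ornstein--Uhlenbeck velocity process}, Z. Wahrsch. Verw. Gebiete \textbf{70} (1985), 1--13.
\bibitem[Gro03]{gromov} M.~Gromov, \emph{Isoperimetry of waists and concentration of maps}, Geom. Funct. Anal. \textbf{13} (2003), 178--215.
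\bibitem[Hei25]{h25} S.~Heilman, \emph{Sphere valued noise stability and Quantum MAX-CUT hardness}, Ann. Probab. \textbf{53} (2025), 1197--1222; arXiv:2306.03912.
\bibitem[Hei26]{h26} S.~Heilman, \emph{Sharp hardness for MAX-3-CUT and Quantum MAX-CUT}, arXiv:2608.00333, 2026.
\bibitem[HT21]{ht} S.~Heilman and A.~Tarter, \emph{Three candidate plurality is stablest for small correlations}, Forum Math. Sigma \textbf{9} (2021), e65.
\bibitem[HNPTW21]{hwang} Y.~Hwang, J.~Neeman, O.~Parekh, K.~Thompson and J.~Wright, \emph{Unique Games hardness of Quantum Max-Cut, and a conjectured vector-valued Borell's inequality}, arXiv:2111.01254, 2021.
\bibitem[KKMO07]{kkmo} S.~Khot, G.~Kindler, E.~Mossel and R.~O'Donnell, \emph{Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?}, SIAM J. Comput. \textbf{37} (2007), 319--357.
\bibitem[Whi11]{white} B.~White, \emph{Topological change in mean convex mean curvature flow}, arXiv:1107.4644, 2011.
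\end{thebibliography}
\end{document}
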